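# ARM-ACQUIRING BANDITS WITH DEPENDENT ARRIVALS

Claude

*Autonomous unpublished manuscript*

> Effort is to be divided, in discrete time and for bounded discounted rewards, among projects which are supplemented by an exogenous stream of new ones. The index theorem is known when the arrivals at different times are independent and identically distributed. We show that it holds for every choice of projects if and only if the stream satisfies a weaker condition: when any set of project types is fed to a unit-rate queue, the totals arriving in a busy cycle are independent of the past and have a fixed law. This admits certain Markov-dependent, self-exciting and long-memory streams. Under the condition we obtain an equation (12) for the index and a product formula (13) for the maximal reward. Without it, some finite-state problem has no index rule optimal for all initial sets of projects, even if the index may depend on time and on the history of the stream.

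**1. Introduction.** In the multiarmed bandit problem one holds several projects and operates one of them in each period. The chosen project pays a reward and makes a Markov transition, while the others stand still. The aim is to maximise the expected discounted reward. Gittins and Jones (1974) found that each state can be given an index, in such a way that it is optimal always to operate a project of greatest index.

The problem is called "open", or "arm-acquiring", if new projects keep arriving. It was considered by Nash (1973). Whittle (1981) proved the index theorem for it, with a formula for the reward, when there are finitely many states and the batches arriving at different times are independent and identically distributed (i.i.d.).

The class of projects has since been much enlarged; see Varaiya, Walrand and Buyukkoc (1985), Lai and Ying (1988) and Wu and Zhou (2013). In the branching bandits of Weiss (1988), the law of the new projects may depend on the project operated. But a stream coming from outside is still i.i.d. or Poisson in this work, as it is in the general queueing theorem of Scully and Harchol-Balter (2021). For other streams, exact optimality is known for special projects, such as jobs of known length (Schrage (1968)) or of geometric length (Buyukkoc, Varaiya and Walrand (1985)). For general jobs with renewal arrivals, Hong and Scully (2024) bound the loss from the Gittins policy in mean queue length.

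Independence is a real restriction, since proposals tend to come in runs and to prompt one another. It also looks indispensable. If the stream can be forecast, then the worth of starting a long project should depend on whether better ones are about to interrupt it.

However, a priority rule turns to a given project only when nothing of higher rank is waiting. It is only at such moments that the arrivals of higher rank need to be unpredictable. Even then only certain totals matter, and the timing of the arrivals does not. This leads to the *cycle condition* of Section 3. Theorem 1 shows that the condition is sufficient for the index theorem, with general state spaces and with branching allowed. Theorem 2 shows that it is necessary, if the theorem is to hold for all finite-state projects. Section 7 gives dependent streams which satisfy it, and Section 8 applies it to a queue with linear holding costs.

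The scope of these results should be made clear. Time is discrete, each operation takes one period, rewards are bounded, and the stream is unaffected by our decisions. The necessity theorem concerns all choices of projects at once; particular projects may well have an optimal index rule under other streams.

The write-off sets, the work-loads and the product form of the reward are taken from Whittle (1981). We verify optimality by a conservation law, in the manner of Bertsimas and Niño-Mora (1996), and our index equation is a form of the recursion of Klimov (1974). Bounds on the loss in terms of index deficits go back to Glazebrook (1982). It is familiar in storage theory that bursty sources with memoryless silences have tractable busy periods (Rubinovitch (1973)). The necessity proof exploits the transitivity of a ranking, as do Rothblum and Rothkopf (1994) in extending the theorem of Rothkopf and Smith (1984) on deterministic sequencing. Berry and Fristedt (1985) have a related converse for discount sequences. The cycle condition, and its equivalence to the index theorem, appear to be new.

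**2. Formulation.** We describe the stream and the projects separately, since the first will be held fixed while the second vary. All sets and functions are understood to be measurable.

The *stream* is a sequence $W_1,W_2,\ldots$ of random finite lists, possibly empty, of *types* from a standard Borel space $J$. We write $W_t(S)$ for the number of arrivals at time $t$ with types in $S$. The stream is adapted to a filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial. The $\sigma$-field $\mathcal F_t$ represents all that is known about the stream at time $t$, including any forecasts.

A *project model* consists of the following:

- a standard Borel space $X$ of states;
- a map $\iota:J\to X$, giving the state in which each type enters;
- a reward function $R$ on $X$, with $|R|\le K$ for some $K>0$;
- a transition kernel, giving for each $u\in X$ the law of a finite nonempty list $Y(u)$ of states.

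The list $Y(u)$ is what replaces a project in state $u$ when it is operated: the project in its new state, together with any offspring. We call the model *simple* if $X$ is finite and $Y(u)$ is always a single state $u'$. A *standard project* is one which is unchanged by operation. Inactivity is a standard project of reward zero.

Let $n_t$ be the *pool*, the list of the states of the projects in hand at time $t$. The initial pool $n_0$ is finite, nonempty and nonrandom. At time $t$ one operates a project of the pool, in state $u_t$ say, and receives $R(u_t)$. Then

$$n_{t+1}=n_t-u_t+Y_{t+1}+\iota W_{t+1}, \tag{1}$$

where the signs denote removal from and addition to a list.

A policy may base its choice at time $t$ on $\mathcal F_t$, on the pools so far, on its earlier choices and on independent randomisation. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and by the pools and choices up to and including time $t$. Given $\mathcal H_t$ and $\mathcal F_\infty$, the list $Y_{t+1}$ has the law of $Y(u_t)$. It follows that $\mathcal H_t$ and $\mathcal F_\infty$ are conditionally independent given $\mathcal F_t$.

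We wish to maximise

$$V=E\sum_{t\ge0}\beta^tR(u_t),\qquad 0<\beta<1 .$$

In Whittle's problem the model is simple, inactivity belongs to the pool, and $W_{t+1}$ has a fixed law and is independent of $\mathcal F_t$.

We use the conventions $0^0=1$, and $z^\infty=0$ for $0\le z<1$.

**3. The cycle condition.** For $S\subset J$, imagine that the arrivals with types in $S$ join a queue from which one is removed in each period:

$$Q_0=0,\qquad Q_{t+1}=(Q_t-1)^++W_{t+1}(S). \tag{2}$$

This queue depends on the stream alone. Since only one project is operated at a time, induction gives the following fact. *Under any policy, $n_t$ contains at least $Q_t$ projects which arrived with types in $S$ and have not yet been operated.*

Let $0=L_0<L_1<\cdots$ be the times at which $Q_t=0$, with $L_k=\infty$ once these are exhausted. The interval $(L_{k-1},L_k]$ is the $k$th *cycle*. If $L_k<\infty$, its *content* $N_k$ is the counting measure on $S$ of the types arriving in it, and

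$$L_k-L_{k-1}=1+N_k(S). \tag{3}$$

If $L_k=\infty$ we give $N_k$ the single conventional value $\infty$. Thus $N_k$ records how many projects of each type arrive, but not when or in what order.

DEFINITION. The stream satisfies the *cycle condition* if, for every $S\subset J$, every $k$ and every set $B$ of contents,

$$P(N_{k+1}\in B\mid\mathcal F_{L_k})=P(N_1\in B)\qquad\text{a.s. on }\{L_k<\infty\}. \tag{4}$$

Whittle's streams satisfy (4), because the $L_k$ are stopping times.

**4. Write-off sets.** Fix a set $G\subset X$ of states, to be regarded as written off, and put $S=\{j:\iota j\notin G\}$.

Imagine that the outcomes of all operations on a project and its descendants have been drawn in advance, as a family tree. The *work-load* $\sigma(x)$ of a project in state $x$ is the number of operations needed to bring the whole family into $G$. That is, it is the number of nodes whose line of descent, root and node included, lies outside $G$. It may be infinite. The work-load $\sigma(n)$ of a list is the sum of independent work-loads of its members. Put

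$$\tau(u)=1+\sigma(Y(u)).$$

Then $\sigma(u)=0$ for $u\in G$, while $\sigma(u)$ has the law of $\tau(u)$ for $u\notin G$.

Attach to each arrival in the stream a work-load with the appropriate law, independently given $\mathcal F_\infty$. These are auxiliary variables, independent of the outcomes met by any policy. Let $w_s$ be their total at time $s$. For a starting time $t$ and a load $\sigma\in\{0,1,\ldots,\infty\}$, define

$$Z_s=\sigma+w_{t+1}+\cdots+w_s-(s-t),\qquad T(t,\sigma)=\inf\{s\ge t:Z_s=0\}, \tag{5}$$

$$p_t(\sigma)=E[\beta^{T(t,\sigma)-t}\mid\mathcal F_t],\qquad \zeta=p_0(1). \tag{6}$$

Note that $0\le\zeta\le\beta$. For an i.i.d. stream $Z$ is a random walk and $p_t(\sigma)=\zeta^\sigma$, which is the basis of Whittle's Lemma 3. Enough of this relation survives in our setting.

LEMMA 1. *Suppose that (4) holds for $S$. Then $\zeta$ is the only root in $[0,\beta]$ of*

$$z=f(z),\qquad f(z)=\beta\,E\Big[\prod_{j\in N_1}\big(\beta\,Ez^{\sigma(\iota j)-1}\big);\ L_1<\infty\Big], \tag{7}$$

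*where the product is taken with multiplicities. Moreover,*

$$p_t(\sigma)=p_t(Q_t)\,\zeta^{\sigma-Q_t}\qquad\text{a.s. on }\{Q_t\le\sigma\}. \tag{8}$$

PROOF. The function $f$ is continuous and maps $[0,\beta]$ into itself. Let $z$ be any fixed point. The case $\sigma=\infty$ of (8) is trivial, so fix $t$ and a finite $\sigma$, write $T=T(t,\sigma)$, and work on $\{Q_t\le\sigma\}$.

By (2) and (5),

$$Z_{s+1}-Q_{s+1}=Z_s-Q_s-1\{Q_s=0\}+\sum_i(\sigma_i-1),$$

where the $\sigma_i\ge1$ are the work-loads of the arrivals at $s+1$ with types in $S$. Thus $Z-Q$ can fall only when $Q_s=0$, and then by at most one. Since $Z_s\ge1$ for $s<T$, we have $Z_s\ge Q_s$ for $t\le s\le T$.

Let $l_0<l_1<\cdots$ be the zeros of $Q$ from time $t$ onwards, with value $\infty$ once they are exhausted. We have just shown that $T$, if finite, is one of them. Also

$$Z_{l_{k+1}}=Z_{l_k}-1+\sum_i(\sigma_i-1),$$

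where the sum is now over the content of the cycle $(l_k,l_{k+1}]$.

Let $\mathcal F_s^+$ be $\mathcal F_s$ enlarged by the work-loads of the arrivals up to time $s$. Given $\mathcal F_s$, these work-loads are independent of the stream and of later work-loads, so (4) remains true for $\mathcal F^+$. It applies at $l_k$, since $l_k=L_{r+k}$ with $r$ determined by $\mathcal F_t$. Put

$$M_k=\beta^{\,l_k\wedge T-t}\,z^{Z_{l_k\wedge T}},$$

with $M_k=0$ if $l_k\wedge T=\infty$. On $\{l_k<T\}$ we have $l_{k+1}\le T$, and (3) and (4) give

$$E[M_{k+1}\mid\mathcal F^+_{l_k}]=\beta^{\,l_k-t}z^{Z_{l_k}-1}f(z)=M_k .$$

So $M$ is a bounded martingale. Its limit is $\beta^{T-t}$, whether or not $T$ is finite, and therefore $p_t(\sigma)=E[M_0\mid\mathcal F_t]$.

Now $l_0\le T$, and $Z_{l_0}=\sigma-Q_t+\sum_i(\sigma_i-1)$, the sum being over the arrivals in $(t,l_0]$ with types in $S$. Hence $p_t(\sigma)=\kappa_tz^{\sigma-Q_t}$, where $\kappa_t$ does not depend on $\sigma$ and so equals $p_t(Q_t)$. Taking $t=0$ and $\sigma=1$ gives $z=\zeta$, which proves both assertions. □

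Define

$$a(u)=\frac{1-E\zeta^{\tau(u)}}{1-\zeta}=E\sum_{0\le i<\tau(u)}\zeta^i,\qquad\text{so that}\quad 1\le a(u)\le\frac1{1-\beta}. \tag{9}$$

For a given policy, let $\pi_t$ be the average of $p_t(\sigma)$ over the law of the work-load of the pool $n_t$. Then $\pi_t=1$ if every member of $n_t$ is in $G$. Otherwise the work-load is at least one, and $\pi_t\le\beta$.

LEMMA 2. *Suppose that (4) holds for $S$. Then, for every policy,*

$$E\sum_{t\ge0}\beta^t\,1\{u_t\in G\}\,\pi_t\,a(u_t)=\frac1{1-\zeta}\prod_{x\in n_0}E\zeta^{\sigma(x)} . \tag{10}$$

PROOF. For $\sigma\ge1$ we have $T(t,\sigma)=T(t+1,\sigma-1+w_{t+1})$. Given $\mathcal F_{t+1}$, the variable $w_{t+1}$ is independent of $T(t+1,\cdot)$. Hence

$$p_t(\sigma)=\beta E[p_{t+1}(\sigma-1+w_{t+1})\mid\mathcal F_t].$$

By (1), the work-load of $n_{t+1}$ can be represented as $\sigma(n_t-u_t)+\tau(u_t)-1+w_{t+1}$. Given $\mathcal H_t$, the first two terms are independent of each other and of the stream with its work-loads. The stream has the same conditional law given $\mathcal H_t$ as given $\mathcal F_t$. Thus

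$$\beta E[\pi_{t+1}\mid\mathcal H_t]=E\big[p_t\big(\sigma(n_t-u_t)+\tau(u_t)\big)\mid\mathcal H_t\big]. \tag{11}$$

If $u_t\notin G$, the right side is $\pi_t$. If $u_t\in G$, then $\sigma(n_t-u_t)$ is the work-load of the whole pool, and this is at least $Q_t$ by the fact noted after (2). So (8) applies, and the right side of (11) is $\pi_t\{1-(1-\zeta)a(u_t)\}$. In both cases

$$\pi_t-\beta E[\pi_{t+1}\mid\mathcal H_t]=(1-\zeta)\,1\{u_t\in G\}\,\pi_t\,a(u_t).$$

Multiply by $\beta^t$, take expectations and sum over $t$. The left side sums to $\pi_0$, which is $\prod_{x\in n_0}E\zeta^{\sigma(x)}$ by (8). □

The forecast of the stream is contained in the factor $p_t(Q_t)$ of (8). This factor is the same for all the loads being compared, and so we never have to evaluate it.

**5. Optimality of the index policy.** Given a function $\nu:X\to[-K,K]$, let a suffix $m$ mark the quantities of Section 4 for the write-off set $G_m=\{x:\nu(x)\le m\}$. The construction by family trees shows that $a_m(u)$ is jointly measurable in $m$ and $u$. We call $\nu$ an *index* if

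$$\int_{\nu(u)}^K a_m(u)\,dm=K-R(u)\qquad(u\in X). \tag{12}$$

For a standard project $u$ we have $a_m(u)=1$ when $m\ge\nu(u)$, so (12) reduces to $\nu(u)=R(u)$. Define

$$\Phi(n)=\frac K{1-\beta}-\int_{-K}^K\ \prod_{x\in n}E\zeta_m^{\sigma_m(x)}\ \frac{dm}{1-\zeta_m}. \tag{13}$$

LEMMA 3. *Suppose that the cycle condition holds and that $\nu$ is an index. For any policy, put $\mu_t=\max_{x\in n_t}\nu(x)$ and $\Delta=E\sum_t\beta^t\{\mu_t-\nu(u_t)\}$. Then*

$$(1-\beta)\Delta\ \le\ \Phi(n_0)-V\ \le\ \frac{\Delta}{1-\beta}. \tag{14}$$

*In particular, $\Phi(n_0)$ is the maximal reward, and a policy is optimal if and only if $\Delta=0$.*

PROOF. Let

$$D(m)=E\sum_t\beta^t\,1\{\nu(u_t)\le m\}\,a_m(u_t).$$

By (12) and Fubini's theorem, $\int_{-K}^KD(m)\,dm=K/(1-\beta)-V$. Therefore $\Phi(n_0)-V$ is the integral over $[-K,K]$ of

$$D(m)-\frac1{1-\zeta_m}\prod_{x\in n_0}E\zeta_m^{\sigma_m(x)}=E\sum_t\beta^t\,1\{\nu(u_t)\le m\}\,(1-\pi_{t,m})\,a_m(u_t),$$

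where the equality is Lemma 2.

The factor $(1-\pi_{t,m})a_m(u_t)$ vanishes if $\mu_t\le m$. Otherwise it lies between $1-\beta$ and $1/(1-\beta)$. So the displayed quantity lies between these two multiples of

$$E\sum_t\beta^t\,1\{\nu(u_t)\le m<\mu_t\},$$

whose integral over $m$ is $\Delta$. This gives (14). The policy which operates the first listed project of greatest index has $\Delta=0$, and the last assertion follows. □

It remains to show that an index exists. Let $\|\cdot\|$ denote the supremum norm.

LEMMA 4. *Suppose that the cycle condition holds. Let $\nu$ and $\nu'$ be indices for two models which differ only in their rewards $R$ and $R'$, both bounded by $K$. Then*

$$\|\nu-\nu'\|\le\frac{2\|R-R'\|}{(1-\beta)^2}.$$

PROOF. Suppose that $\nu(u)>\nu'(u)$. Adjoin to both models a new state, representing a standard project of reward $\nu'(u)$. Both indices extend to it, with value $\nu'(u)$.

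Start from the pool consisting of $u$ and this project. By Lemma 3, some policy which begins with the standard project is optimal for $R'$. Under $R$ that policy falls short of the optimum by at most $2\|R-R'\|/(1-\beta)$. By (14) it falls short by at least $(1-\beta)\{\nu(u)-\nu'(u)\}$. The lemma follows by symmetry. □

THEOREM 1. *Suppose that the stream satisfies the cycle condition. Then the following hold for every project model, every $\beta\in(0,1)$ and every initial pool.*

(i) *There is exactly one index $\nu$.*

(ii) *The maximal expected reward is $\Phi(n_0)$, given by (13).*

(iii) *A policy is optimal if and only if, almost surely, it always operates a project of greatest index. The loss from any other policy obeys (14).*

PROOF. By Lemmas 3 and 4, only existence is in question.

Take an integer $r\ge1$, and put $\varepsilon=2K/r$ and $m_i=K-i\varepsilon$. We define a function $\nu^r$ with values in $\{m_0,\ldots,m_r\}$ by stages $i=0,1,\ldots,r$. When stage $i$ begins, the states with values above $m_i$ are known. These determine $G_m$, and hence the corresponding function $a^r_m$, for all $m\ge m_i$. Give the value $m_i$ to each state $u$, not yet assigned a value, for which

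$$\int_{m_i}^Ka^r_m(u)\,dm\ \ge\ K-R(u)-\frac{\varepsilon}{1-\beta}.$$

The integral is zero at stage $0$. By (9) it grows at each stage by at least $\varepsilon$ and at most $\varepsilon/(1-\beta)$. Hence every state receives a value, and when it does so the integral does not exceed $K-R(u)$. Thus $\nu^r$ is an exact index for the reward

$$R^r(u)=K-\int_{\nu^r(u)}^Ka^r_m(u)\,dm,$$

which satisfies $R\le R^r\le\min\{K,\ R+\varepsilon/(1-\beta)\}$. By Lemma 4, the $\nu^r$ converge uniformly to a function $\nu$.

Fix $u$, and realise on one probability space the stream and the family trees of $u$ and of all the arrivals. A realisation involves only countably many states. Suppose that $m$ is not the value of $\nu$ at any of them. Then, for each such state $x$, the indicator of $\{\nu^r(x)\le m\}$ eventually equals that of $\{\nu(x)\le m\}$. Whether $\tau_m(u)$ or $T_m(0,1)$ exceeds a given integer depends on only finitely many of these indicators. So these two variables, computed for $\nu^r$, converge in $\{1,2,\ldots,\infty\}$ to their values for $\nu$.

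By Fubini's theorem, for almost every $m$ this happens almost surely. For such $m$ we have $\zeta^r_m\to\zeta_m$ and $a^r_m(u)\to a_m(u)$. Bounded convergence now gives (12). □

For an i.i.d. stream, $\zeta_m$ is the root appearing in equation (10) of Whittle (1981). The substitution $dM=dm/(1-\zeta_m)$ then puts our formula (13) into the form of his formula (14).

**6. Necessity of the cycle condition.** When (4) fails, one might hope to save the theorem by letting the index respond to the stream. We therefore allow a wide class of rules. A *ranking rule* for a simple model specifies, for each $t$, an $\mathcal F_t$-measurable total ordering of $X$. At time $t$ it operates a project whose state comes first among those present. The orderings may depend in any way on the model, on $\beta$ and on the law of the stream, but not on the initial pool.

Fix $S\subset J$, a partition $S_1,\ldots,S_r$ of $S$, and numbers $\theta_1,\ldots,\theta_r\in(0,1]$. Put

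$$U_k=\beta^{L_k-L_{k-1}}\prod_l\theta_l^{N_k(S_l)}=\beta\prod_l(\beta\theta_l)^{N_k(S_l)} \tag{15}$$

if $L_k<\infty$, and $U_k=0$ otherwise.

LEMMA 5. *Suppose that, for a given $\beta\in(0,1)$, every simple model has a ranking rule which is optimal for all initial pools. Fix $k\ge0$, and put $d_0=1$ and*

$$d_i=E[U_{k+1}\cdots U_{k+i}\mid\mathcal F_{L_k}].$$

*Then $d_2=d_1^2$ and $d_3=d_1^3$ a.s. on $\{L_k<\infty\}$.*

PROOF. We construct a model in which failure of these relations would make the optimal choices among three projects cyclic.

*The model.* There is a standard project of reward $0$, called *dead*, and a standard project $*$ of reward $2$. There are states $s_0,\ldots,s_r$, also of reward $2$. An operation makes $s_l$ dead with probability $\theta_l$, where $\theta_0=1$, and otherwise takes it to $*$. We call $*$ and the $s_l$ *urgent*. Types in $S_l$ enter in state $s_l$, and types outside $S$ enter dead.

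There are also three deterministic *test projects*, with separate states and with the reward sequences

$$\begin{aligned}
A&:\quad 1-\delta,\ \ 1,\ \ 1,\ \ 1,\ \ldots\\
B&:\quad 1-\delta-y_0,\ \ 1-y_1,\ \ 1-y_2,\ \ 1,\ \ 1,\ \ldots\\
C&:\quad 1-c,\ \text{after which it is dead.}
\end{aligned}$$

Here $\delta=(1-\beta)^2/5$, and the parameters are restricted by

$$|y_i|\le\delta^2,\qquad \delta(1-\beta)-\delta^2\le c\le\delta .$$

This is a simple model. Define the *cost* of an operation on a live test project to be $1$ minus its reward. All costs have modulus at most $2\delta$. A first operation costs at least $\delta(1-\beta)-\delta^2$, and the cost of any later one has modulus at most $\delta^2$.

The initial pool consists of a dead project, $k$ projects in state $s_0$, and two of the three test projects. At least one of these two never dies. We suppose the fate of each urgent project to be drawn in advance and concealed, so that policies can be compared on the same realisation.

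*The form of an optimal policy.* We claim first that an optimal policy almost surely never passes over an urgent project and never operates a dead one. Suppose that it first does one of these things at time $t$. From then on, substitute a policy which operates an urgent project if there is one, and a live test project otherwise.

Ignore costs for the moment. A period then yields at most $1$, plus $1$ more if an urgent project is operated, and the substitute attains this bound. Since the substitute never leaves urgent work waiting, its cumulative number of urgent operations is at all times at least that of the original. If an urgent project was passed over, the substitute is ahead by one at time $t$, and partial summation shows that it gains at least $(1-\beta)\beta^t$. If a dead project was operated, it gains at least $\beta^t$. Costs alter the comparison by at most $4\delta\beta^t/(1-\beta)$, which is less than $(1-\beta)\beta^t$. So the substitute is strictly better on every such realisation, and the claim follows.

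An optimal policy therefore operates test projects exactly at the *free* times, those at which nothing urgent is present. The $k$ initial urgent projects use up the first $k$ zeros of $Q$. So the free times are those of $L_k,L_{k+1},\ldots$ which are finite and precede the first arrival destined for $*$.

Next, an optimal policy almost surely never starts the second test project while the one started first is alive. To do so at time $t$ incurs, from then on, a discounted cost of at least

$$\beta^t\{\delta(1-\beta)-\delta^2/(1-\beta)\}.$$

To keep to the first project at all free times costs at most $\beta^t\delta^2/(1-\beta)$. This is smaller, because $2\delta<(1-\beta)^2$.

*The one remaining decision.* All that is left is the choice of the project to start at $L_k$, if that time is free. Condition on $\mathcal F_{L_k}$ and on $L_k$ being free. By (15), $\beta^{L_{k+i}-L_k}1\{L_{k+i}\text{ is free}\}$ then has expectation $d_i$. The expected costs, discounted to time $L_k$, are therefore as follows, with sums over $i=0,1,2$.

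| Choice | Expected cost |
|---|---|
| $A$ | $\delta$ |
| $B$ | $\delta+\sum y_id_i$ |
| $C$, then $A$ | $c+\delta d_1$ |
| $C$, then $B$ | $c+\delta d_1+\sum y_id_{i+1}$ |

Consider the event that $L_k<\infty$ and

$$\sum y_id_i>0,\qquad \delta(1-d_1)+\sum y_i(d_i-d_{i+1})<c<\delta(1-d_1). \tag{16}$$

On this event it is strictly best to start $A$ from the pair $A,B$, to start $B$ from the pair $B,C$, and to start $C$ from the pair $C,A$. The event belongs to $\mathcal F_{L_k}$, and $L_k$ is free with positive conditional probability on it. So, almost surely on this event, the ordering used at $L_k$ by an optimal ranking rule puts $A$ before $B$, $B$ before $C$, and $C$ before $A$. The event is therefore null, and so is its union over all permitted rational $y_0,y_1,y_2,c$.

Now take a sample point with $L_k<\infty$ at which the vectors

$$(d_0,d_1,d_2)\qquad\text{and}\qquad(d_0-d_1,\ d_1-d_2,\ d_2-d_3)$$

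are linearly independent. We can choose rational $y_i$, with $|y_i|\le\delta^2$, such that $\sum y_id_i>0>\sum y_i(d_i-d_{i+1})$. We can then choose a rational $c$ satisfying (16). This $c$ is permitted, because $d_1\le\beta$ and $1=d_0\ge d_1\ge d_2\ge d_3\ge0$. So such points form a null set.

Elsewhere on $\{L_k<\infty\}$ the second vector is a multiple of the first, and the first coordinates show that the multiplier is $1-d_1$. Hence $d_{i+1}=d_1d_i$ for $i=1,2$. □

THEOREM 2. *For any stream the following are equivalent.*

(a) *The cycle condition holds.*

(b) *For every $\beta\in(0,1)$ and every project model there is a function $\nu$ on $X$ such that, from every initial pool, all policies which always operate a project of greatest $\nu$ are optimal.*

(c) *For some $\beta\in(0,1)$, every simple model has a ranking rule which is optimal for all initial pools.*

PROOF. Theorem 1 shows that (a) implies (b). Breaking ties in a fixed order shows that (b) implies (c).

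Assume (c), and put $z_k=E[U_{k+1}\mid\mathcal F_{L_k}]$. Lemma 5, applied at $k$ and at $k+1$, gives

$$E[U_{k+1}z_{k+1}\mid\mathcal F_{L_k}]=z_k^2,\qquad E[U_{k+1}z_{k+1}^2\mid\mathcal F_{L_k}]=z_k^3$$

on $\{L_k<\infty\}$. Consequently

$$E[U_{k+1}(z_{k+1}-z_k)^2\mid\mathcal F_{L_k}]=z_k^3-2z_k^3+z_k^3=0 .$$

Since $U_{k+1}>0$ on $\{L_{k+1}<\infty\}$, we have $z_{k+1}=z_k$ almost surely on that event. By induction,

$$E[U_{k+1}\mid\mathcal F_{L_k}]=EU_1\qquad\text{a.s. on }\{L_k<\infty\}.$$

This holds simultaneously for all rational $\theta_1,\ldots,\theta_r$ in $(0,1]$. By (15) both sides are power series in the $\theta_l$, so their coefficients agree. This proves (4) for the events that the cycle is finite and has given counts in $S_1,\ldots,S_r$. It follows by subtraction for the event that the cycle is infinite. The events determined by finite partitions of $S$ form an algebra which generates all events concerning the content. So (4) holds in general, by the monotone class theorem. □

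Every pool used in Lemma 5 contains a dead project. The theorem therefore remains true under the convention that inactivity is always available.

**7. Some examples.** A wide class of dependent streams arises as follows. Let $J$ be finite, and let i.i.d. variables $\xi_1,\xi_2,\ldots$ generate the filtration. Give each type $j$ a source with an internal state $\eta_t(j)$, which starts in a rest state $o$. Suppose that

$$\eta_{t+1}(j)=\psi_j(\eta_t(j),\xi_{t+1}),\qquad W_t(\{j\})=\chi_j(\eta_t(j)),$$

where $\chi_j(\eta)\ge1$ for $\eta\ne o$. Thus a source delivers at least one project in every period in which it is not at rest.

Whenever $Q_t=0$, all the sources in $S$ are at rest, and their joint future is a fresh copy of their future at time $0$. So (4) holds. It also holds for any smaller filtration to which the stream is adapted. Theorem 1 therefore covers the following cases.

(i) *Markov arrivals.* The numbers arriving of each type form independent time-homogeneous Markov chains on the nonnegative integers, started from zero, with arbitrary transition matrices.

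(ii) *Self-exciting arrivals.* Each arrival independently prompts a random number of arrivals of its own type in the next period. These are added to an i.i.d. stream, whose batches may have any dependence between types.

(iii) *Campaigns.* Campaigns begin in i.i.d. batches, and each supplies one project of its own type per period for a random duration. The law of the duration is arbitrary, so the memory of the stream can be as long as we please.

Such streams are not in general i.i.d. streams in disguise. Take one type, and put $c_i=P(N_1(J)=i)$. For an i.i.d. stream, $c_0=P(W_1(J)=0)$ and $c_1=c_0P(W_1(J)=1)$, so that $c_1\le c_0(1-c_0)$. Now let the number arriving be a Markov chain on $\{0,1\}$, which moves to $1$ with probability $p$ from $0$ and with probability $q$ from $1$. Then $c_0=1-p$ and $c_1=p(1-q)$, and the inequality fails whenever $q<p$.

The difference is visible in the rewards. In the model of Lemma 5 with $S=J$, started from a single dead project, formula (13) gives

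$$\Phi=\frac2{1-\beta}-\frac2{1-EU_1}.$$

As $\theta_1$ varies, this determines the $c_i$. So when $q<p$ no i.i.d. stream of one type gives the same maximal rewards in all models.

Theorem 2 also excludes some natural streams. Suppose that projects of one type arrive singly, at the epochs of a renewal process with finite intervals $I$. If the last arrival was $i-1\ge1$ periods ago, then $Q_t=0$, and the next cycle has nonzero content with probability $P(I=i\mid I\ge i)$. So (4) requires this hazard to be the same for all $i\ge2$ at which it is defined. In particular, the index theorem fails for some projects when there is one arrival in every third period.

Again, suppose that the types are drawn independently from a nonatomic law, and independently of the numbers $W_t(J)$. Take a set $S$ of probability $1-z$, where $0<z<1$. Condition on the numbers up to time $t$ and on no type in $S$ having yet appeared. Then $Q_t=0$, and (4), applied to the empty content, gives

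$$E[z^{W_{t+1}(J)}\mid W_1(J),\ldots,W_t(J)]=Ez^{W_1(J)}.$$

So the numbers must be i.i.d. For streams of this kind, Whittle's hypothesis is necessary.

**8. An application to queues.** Consider a simple model with a standard state $0$, meaning "finished", which is reached almost surely from every state. A job in state $x$ costs $h(x)$ in each period, where $h(0)=0$ and $h(x)>0$ otherwise. Suppose that $\sup_tEW_t(J)<\infty$, and put

$$R(u)=h(u)-Eh(u').$$

By (1), the expected discounted holding cost equals a finite constant, the same for all policies, minus $\beta V/(1-\beta)$. So Theorem 1 applies to it. Write $\nu_\beta$ for the index.

The ordinary undiscounted Gittins index takes no account of arrivals. It is

$$g(x)=\sup_\rho\frac{E\sum_{t<\rho}R(x_t)}{E\rho}=\sup_\rho\frac{h(x)-Eh(x_\rho)}{E\rho}, \tag{17}$$

where $x_0=x,x_1,\ldots$ are the successive states of one job, and $\rho\ge1$ ranges over stopping times of finite mean. Note that $g(0)=0$ and that $g(x)>0$ for $x\ne0$. The next result extends to dependent streams a limit relation of the kind found by Lai and Ying (1988).

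THEOREM 3. *In this queueing model, suppose that the cycle condition holds, and that the busy period $T(0,1)$ for $G=\{0\}$ is almost surely finite. Then $\nu_\beta\to g$ as $\beta\uparrow1$. If $g$ takes distinct values at distinct states, then for all $\beta$ sufficiently near $1$ the rule of serving a job of greatest $g$ minimises the expected discounted holding cost from every initial pool.*

PROOF. We have $\nu_\beta(0)=0$, so $0\in G_m$ for $m\ge0$. For such $m$, the variables $\tau_m(u)$ and $T_m(0,1)$ are bounded by their values for $G=\{0\}$. The first bound has finite mean and the second is almost surely finite. Hence, as $\beta\uparrow1$, we have $\zeta_m\to1$ and $E\tau_m(u)-a_m(u)\to0$, uniformly in $m\ge0$.

Put $\nu^+=\max(\nu_\beta,0)$ and

$$\tilde R(u)=K-\int_{\nu^+(u)}^KE\tau_m(u)\,dm .$$

By (12), $R\le\tilde R+o(1)$. If $\nu_\beta\ge0$ everywhere, then $R=\tilde R+o(1)$.

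We show that $\nu^+$ is the first supremum in (17) with $\tilde R$ in place of $R$. For $m\ge0$ let $e_m(x)=E\sigma_m(x)$. Then

$$e_m(u)-Ee_m(u')=1-1\{\nu_\beta(u)\le m\}\,E\tau_m(u). \tag{18}$$

The integral of the right side over $[0,K]$ is $\tilde R(u)$. Optional stopping therefore gives

$$E\sum_{t<\rho}\tilde R(x_t)=\int_0^K\{e_m(x)-Ee_m(x_\rho)\}\,dm .$$

By (18) the integrand never exceeds $E\rho$. For $m\ge\nu^+(x)$ it is at most zero, since $e_m(x)=0$. So the integral is at most $\nu^+(x)E\rho$.

Now let $\rho$ be the first $t\ge1$ at which $\nu_\beta(x_t)\le\nu^+(x)$. For $0\le m<\nu^+(x)$, expression (18) equals $1$ at every state visited before $\rho$, so the integrand is $E\rho$. For $m\ge\nu^+(x)$ it is zero. The bound is thus attained.

The supremum in (17) is monotone in the reward, and adding a constant to the reward adds the same constant to the supremum. Hence $g\le\nu^++o(1)$. Since $g$ is positive except at $0$, it follows that $\nu_\beta\ge0$ everywhere for $\beta$ near $1$. Then $R=\tilde R+o(1)$, and so $g=\nu_\beta+o(1)$.

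If the values of $g$ are distinct, then $\nu_\beta$ and $g$ order the finite set $X$ alike for $\beta$ near $1$, and Theorem 1 completes the proof. □
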